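# Peak Age Tails in Intermittent Status Updating: The Value of Feedback and of a Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a batteryless node that spends each energy recharge either on sensing/computing (S/C) a new update or on one transmission over an erasure channel. We ask how small it can make the long-run probability that the peak age of information (AoI) exceeds a deadline $t$. We assume exponential recharge times, a positive deterministic transmission time, an erasure probability in $(0,1)$, no idling, and a non-preemptive S/C time with a sufficiently light tail. As $t\to\infty$, the minimum probability is $e^{-\theta t}$ times a prefactor that depends on what the node observes. With channel feedback, the prefactor has exact order $\kappa^{\log^* t}$, where $\log^*$ is the iterated logarithm. With a clock but no feedback, it has exact order $t^\beta$. With neither, it is $\exp(\psi\sqrt t+O(\log t))$. The constants $\theta,\kappa,\beta,\psi$ are explicit. The lower bounds cover all randomized, history-dependent policies, and the upper bounds come from simple window schemes. Policies that treat every update alike, including the threshold policy that minimizes average peak AoI, cannot attain the first two orders.

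## I. Introduction

Age of Information (AoI) is the time elapsed since the newest update held by a receiver was generated [2]. Many monitoring applications tolerate moderate age but fail beyond a deadline. For them, the frequency of large age peaks matters more than the average peak.

In this paper, we minimize this frequency in the *intermittent status updating* model of Ozel and Rafiee [1], which extends [3]. After each recharge, a node either generates an update through a time-consuming sensing/computing (S/C) operation or transmits (Tx) the update it holds. With feedback, a fixed age threshold minimizes the average peak AoI [1]. A deadline changes the tradeoff. During a long run of erasures, each new S/C operation uses time and energy that could have ended the run. Yet keeping the old update means that it arrives stale and endangers the *next* peak. How often should the node start over?

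For average AoI, fixed replacement thresholds also arise in the sensing and transmission problems of [4] and [5]. Work on tails includes [6], which optimizes a sampling rate, and [7], which computes peak age violation probabilities for given packet management rules. Reference [8] analyzes AoI under truncated ARQ, and [9] controls the mean and tail risk of AoI by preempting a random service. Growing cutoffs are familiar from universal restart strategies [10]. Our results differ in that they give matching bounds, over all causal policies, on the subexponential factor of the violation probability. We know of no earlier result of this kind for joint sensing and retransmission.

We also separate the value of feedback from that of a clock, since keeping time across outages is difficult for batteryless devices [11]. Under the assumptions of Section II, the minimum violation probability at deadline $t$ is $e^{-\theta t}$ times the following prefactor.

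| Information | Prefactor | Retransmission windows |
|---|---|---|
| (a) Feedback | $\Theta(\kappa^{\log^* t})$ | $1,4,16,256,2^{32},\dots$, reset on success |
| (b) Clock only | $\Theta(t^\beta)$ | proportional to the duration of the previous window |
| (c) Neither | $e^{\psi\sqrt t+O(\log t)}$ | fixed, of order $\sqrt t$ |

In (a), the prefactor grows extremely slowly, but no policy keeps it bounded. In (b), the clock helps even though recharge times are independent of erasures. A large peak typically involves erasures and slow recharges together, and the node can see the latter. By comparison, the schemes of [1] have prefactor $\Omega(t)$ with feedback and $e^{\Omega(\sqrt t)}$ without it, even when tuned to $t$.

Section II gives the model and a change of measure. Section III treats the case with feedback, and Section IV the two cases without it. Section V evaluates the constants, and Section VI concludes.

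## II. The Model

Time is divided into *steps*, each of which begins when the node is charged. An S/C step lasts $C+I$ and replaces the stored update by a new one, stamped with the starting time of the step. A Tx step lasts $D+I$. It sends the stored update, which arrives after time $D$ unless it is erased. The recharge time $I$ is exponential with rate $\lambda$, the time $D>0$ is deterministic, and the erasure probability is $p\in(0,1)$. All S/C times, recharge times and erasures are independent. The first step is an S/C step and, as in [1], the node never idles while charged.

A policy chooses each action from the entire observed past, possibly with randomization. We consider three cases.

- **(a) Feedback.** The node observes past durations and erasures. As in [1], a success is followed by an S/C step.
- **(b) Clock only.** The node observes past durations but not erasures.
- **(c) Neither.** The action sequence is independent of all S/C times, recharge times and erasures.

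We require that infinitely many updates be delivered almost surely. Let $t_i$ be the time stamp of the $i$th delivered update and $t_i'$ its first reception time. Its *peak* is $\Delta_i^p=t_{i+1}'-t_i$, which is $S_i+Y_{i+1}$ in the notation of [1]. The violation probability of a policy is

$$v(t)=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\Pr(\Delta_i^p>t).\tag{1}$$

We write $v_a^*(t)$, $v_b^*(t)$ and $v_c^*(t)$ for its infimum in the three cases. The policy may depend on $t$.

Let $\theta\in(0,\lambda)$ be the unique solution of

$$p\,\mathbb E[e^{\theta(D+I)}]=p\,e^{\theta D}\frac{\lambda}{\lambda-\theta}=1.\tag{2}$$

**We assume throughout that $\mathbb E[C^2e^{\theta C}]<\infty$.** This holds for every bounded $C$, including those used numerically in [1]. Define

$$a=\ln\frac1p,\qquad \kappa=\mathbb E[e^{\theta(C+I)}],\qquad m=D+\frac1{\lambda-\theta},$$

$$\rho=\frac{\theta m}{a},\qquad \beta=\frac{\ln\kappa}{\ln\rho},\qquad \psi=2\sqrt{\frac{a\ln\kappa}{m}}.$$

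Clearly $\kappa>1$. Also $\rho>1$, because $a=\theta D+\ln(1+\frac{\theta}{\lambda-\theta})<\theta m$.

Constants implied by $O$, $\Omega$ and $\Theta$ depend only on $\lambda,D,p$ and the law of $C$, unless stated otherwise. The number $\log^*t$ counts the logarithms needed to bring $t$ to at most $1$. For fixed $c>0$ and large fixed $x_0$, the sequence $x_{j+1}=e^{cx_j}$ passes $t$ at index $\log^*t+O(1)$.

### A. A Change of Measure

We use the exponential tilting of classical ruin theory [12]. Fix a starting step, possibly a stopping time, and condition on the past, including past erasures. Number the steps from $0$ and measure time from the start of step $0$. We write:

- $\tau_n$ for the starting time of step $n$;
- $K_n$ for the number of S/C steps among steps $0,\dots,n-1$;
- $K(y)$ for the number of S/C steps starting in $[0,y)$;
- $R$ for the starting time of the first successful transmission.

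Under the measure $Q$, the same policy runs, but every transmission is erased, $I$ is exponential with rate $\lambda-\theta$, and the law of $C$ is reweighted in proportion to $e^{\theta C}$. A Tx step then has mean duration $m$. Both kinds of step have finite $Q$-variance, and we let $\mu$ be the larger of their $Q$-means.

By (2), an erased Tx step of duration $x$ has likelihood ratio $e^{-\theta x}$ with respect to $Q$. For an S/C step the ratio is $\kappa e^{-\theta x}$. Hence, for a stopping time $\nu$ and a variable $Z\ge0$ that is known once the action of step $\nu$ is chosen and vanishes if $\nu=\infty$,

$$\mathbb E[Z;\,R\ge\tau_\nu]=\mathbb E_Q[Z\kappa^{K_\nu}e^{-\theta\tau_\nu}].\tag{3}$$

Without feedback, actions and durations do not depend on erasures. Their law over the first $n$ steps therefore has density

$$\kappa^{K_n}e^{a(n-K_n)-\theta\tau_n}\tag{4}$$

with respect to $Q$.

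**Lemma 1.** *For every policy and every real $y$,*

$$\Pr(R\ge y)\le e^{-\theta y}\,\mathbb E_Q[\kappa^{K(y)}].\tag{5}$$

*For $y\ge0$ and every integer $k\ge0$,*

$$\Pr(R\ge y)\ge p\,e^{-\theta y}\max\{1,\ \kappa^{k-1}Q(K(y)\ge k)\}.\tag{6}$$

**Proof:** Let $\nu$ be the first step starting at or after $y$. Then (3) with $Z=1$ gives (5).

Deleting S/C steps can only reduce $R$, so it suffices to prove the first bound in (6) for a node that always transmits. For this node, memorylessness shows that under $Q$ the overshoot $\tau_\nu-y$ is stochastically at most $D+I$. Thus (3) gives $\Pr(R\ge y)\ge e^{-\theta y}\mathbb E_Q[e^{-\theta(D+I)}]=pe^{-\theta y}$.

The second bound follows from the first if $k=0$. For $k\ge1$, apply (3) at the start of the $k$th S/C step, on the event that it starts before $y$. Then apply the first bound to the remaining time. ∎

Finally, $\sigma_i$ denotes the step that follows the transmission first delivering update $i$.

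## III. Violation Probability Minimization with Feedback

Let $L_i$ be the age of update $i$ at the start of step $\sigma_i$, and let $R_i$ be $R$ measured from that step. Then

$$\Delta_i^p=L_i+R_i+D.\tag{7}$$

In the **tower scheme**, the $j$th update generated since the last success is transmitted until it succeeds or has been sent $B_j$ times, where

$$B_1=1,\qquad B_{j+1}=4^{\sqrt{B_j}}.$$

The scheme uses no clock and depends neither on $t$ nor on the system parameters.

**Theorem 1.** *With feedback, under the assumptions of Section II,*

$$v_a^*(t)=\Theta\big(\kappa^{\log^*t}e^{-\theta t}\big),$$

*and the tower scheme attains this order.*

**Proof:** *Achievability.* The $j$th update of a cycle is generated with probability $p^{B_1+\dots+B_{j-1}}$. Given that it is generated, success at its $r$th attempt contributes $\kappa\,p^{r-1}(1-p)\,p^{-r}$ to $\mathbb E[e^{\theta L_i}]$, by (2). Therefore

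$$\mathbb E[e^{\theta L_i}]=\frac{\kappa(1-p)}p\sum_{j\ge1}B_j\,p^{B_1+\dots+B_{j-1}}.\tag{8}$$

This is finite because $\sum_j4^{\sqrt{B_j}}p^{B_j}<\infty$. Under $Q$ we have $K(t)\le k(t)$, where

$$k(t)=\min\{j:B_jD\ge t\}=\log^*t+O(1).$$

Since $L_i$ and $R_i$ are independent, (5) and (7) give

$$v(t)\le e^{\theta D}\,\mathbb E[e^{\theta L_1}]\,\kappa^{k(t)}e^{-\theta t}.\tag{9}$$

*Converse.* We divide time into about $\log^*t$ scales. A policy that senses at every scale pays a factor $\kappa$ for each. We show that a policy that skips a scale pays for it at later peaks.

Put $x_{j+1}=e^{5\theta x_j}$ and $b_j=\lceil e^{3\theta x_j}\rceil$. The constant $x_0$ is fixed below and is large enough that $x_{j+1}\ge2x_j$ for all $j$. For $t\ge2x_0$, let $n$ be the largest index with $x_n\le t/2$. Then $n=\log^*t+O(1)$.

Fix any policy. Start from step $\sigma_i$, and write $\Pr_i$ and $\mathbb E_i$ for conditioning on the past. Define

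$$\gamma_{ij}=Q\big(\text{no S/C step starts in }[x_j,x_{j+1})\big),\qquad \Gamma_i=\sum_{j=0}^{n-1}e^{\theta x_j}\gamma_{ij}.$$

Both are functions of the past. Also put $u_i=\kappa^{-n}e^{\theta t}\Pr(\Delta_i^p>t)$.

For $y\ge x_n$ and $0\le j\le n$, a union bound gives $Q(K(y)\ge n-j)\ge1-e^{-\theta x_j}\Gamma_i$. By (6),

$$1\le p^{-1}\kappa^{j+1-n}e^{\theta y}\Pr\nolimits_i(R_i\ge y)+e^{-\theta x_j}\Gamma_i.\tag{10}$$

Taking $j=0$ and $y=t$ yields

$$1\le\frac\kappa p\,u_i+\mathbb E[\Gamma_i].\tag{11}$$

We next bound $\gamma_{ij}$ for $j<n$. Let $\nu$ be the number of steps starting before $x_j$. Every step contains a recharge, so $\mathbb E_Q[\nu]\le1+\lambda x_j$. If fewer than $b_j$ steps start in $[x_j,x_{j+1})$, then $\tau_{\nu+b_j-1}\ge x_{j+1}$. Each step has conditional mean duration at most $\mu$. By Markov's inequality, this event has $Q$-probability at most

$$\delta_j=\mu(\lambda x_j+b_j)/x_{j+1}.$$

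Call step $r$ *stale* if it is a Tx step, $\tau_r\in[x_j,x_{j+1})$, and its update was generated before $x_j$. With $Q$-probability at least $\gamma_{ij}-\delta_j$, there are at least $b_j$ stale steps. Let $H$ be the event that the first success occurs at a stale step. Apply (3) at step $r$ with $Z=e^{\theta\tau_r}\mathbf 1\{r\text{ is stale}\}$, multiply by the success probability, and sum over $r$. This gives

$$\mathbb E_i[e^{\theta R_i};H]\ge(1-p)\,b_j(\gamma_{ij}-\delta_j).\tag{12}$$

On $H$ we have $L_{i+1}>R_i-x_j$. Hence $\Delta_{i+1}^p>t$ whenever $R_{i+1}\ge y$, where $y=t-R_i+x_j\ge x_n$. Apply (10) at step $\sigma_{i+1}$, with this $y$ and with $j+1$ in place of $j$. Multiply by $e^{\theta R_i}\mathbf 1_H$, which is at most $e^{\theta x_{j+1}}$, and take expectations:

$$\mathbb E[e^{\theta R_i};H]\le p^{-1}\kappa^{j+2}e^{\theta x_j}u_{i+1}+\mathbb E[\Gamma_{i+1}].\tag{13}$$

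Combining (12) and (13) and summing over $j$, we obtain

$$\mathbb E[\Gamma_i]\le\sum_je^{\theta x_j}\delta_j+u_{i+1}\sum_j\frac{\kappa^{j+2}e^{2\theta x_j}}{p(1-p)b_j}+\mathbb E[\Gamma_{i+1}]\sum_j\frac{e^{\theta x_j}}{(1-p)b_j}.$$

Each of the three sums is $O(\sum_{j\ge0}\kappa^je^{-\theta x_j})$, which tends to $0$ as $x_0\to\infty$ because $x_j\ge2^jx_0$. Fix $x_0$ so that each is at most $1/4$. This choice depends on neither $t$ nor the policy.

Let $\bar u$ and $\bar\Gamma$ be the upper limits of the Cesàro means of $u_i$ and $\mathbb E[\Gamma_i]$. Both sequences are bounded for fixed $t$, so the last inequality gives $\bar\Gamma\le(1+\bar u)/3$. Then (11) gives $\bar u\ge2p/(3\kappa+p)$. Since $v(t)=\bar u\,\kappa^ne^{-\theta t}$, the theorem follows. ∎

### A. Threshold, Window Based and Probabilistic Retransmission

Call a policy *per-update* if it applies the same rule independently to every generated update, using only that update's history. All the threshold, window based and probabilistic schemes of [1] are of this type.

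**Proposition 1.** *Every per-update policy, even one tuned to $t$, has $v(t)=\Omega(te^{-\theta t})$ with feedback and $v(t)\ge e^{-\theta t+\Omega(\sqrt t)}$ without feedback. For a fixed finite age threshold, there is $\theta'<\theta$ such that $v(t)\ge e^{-\theta't}$ for all large $t$.*

**Proof:** Start from an S/C step. Let $U$ be the lifetime of its update, that is, the time until the next S/C step. Let $N$ count the transmissions of this update that start before $t/2$, and put $\bar N=\mathbb E_Q[N]$. Then $\mathbb E_Q[\min(U,t/2)]\le\mu(1+\bar N)$.

Set $k=\lfloor t/(4\mu(1+\bar N))\rfloor$. Markov's inequality for the sum of $k$ truncated lifetimes gives $Q(K(t/2)\ge k+1)\ge1/2$. By (6), $\Pr(R\ge y)\ge\frac p2\kappa^ke^{-\theta y}$ for $y\ge t/2$.

The peak of a delivered update is its lifetime plus $D$ plus an independent copy of $R$. Hence

$$v(t)\ge\tfrac p2\,M\kappa^ke^{-\theta t},\qquad M=\mathbb E[e^{\theta\min(U,t/2)}\mid\text{delivered}]\ge1.\tag{14}$$

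With feedback, (3) gives

$$M\ge\sum_{r\ge1}\mathbb E[e^{\theta\tau_r};N\ge r,\ R=\tau_r]=(1-p)\kappa\bar N.$$

So, for some constant $c>0$, we have $\ln(e^{\theta t}v(t))\ge\ln M+ct/M-O(1)\ge\ln t-O(1)$.

Without feedback, (4) gives, for every $r\ge1$,

$$M\ge(1-p)\mathbb E[e^{\theta\tau_r};N\ge r]=(1-p)\kappa e^{a(r-1)}Q(N\ge r).$$

Thus $\bar N=O(1+\ln M)$, and $\ln(e^{\theta t}v(t))\ge\ln M+ct/(1+\ln M)-O(1)=\Omega(\sqrt t)$.

Finally, a fixed threshold $W_{th}$ gives $\bar N\le1+W_{th}/D$, so $k$ in (14) grows linearly in $t$. ∎

### B. Combining the Mean and the Tail

By Proposition 1, the mean-optimal threshold policy of [1] has a suboptimal tail exponent. An arbitrarily small increase in the mean repairs this. Apply that policy to the first $k$ updates of each cycle, and switch to the tower scheme if none is delivered.

The switch has probability exponentially small in $k$, and the expected cost after it is a finite constant. The average peak AoI therefore tends to its optimum as $k\to\infty$. For fixed $k$, the moment $\mathbb E[e^{\theta L_i}]$ stays finite and $K(t)\le k+k(t)$ under $Q$. So the proof of (9) still gives the order in Theorem 1, with a constant depending on $k$.

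## IV. The Case without Feedback

We first prepare an upper bound and a lower bound that serve both cases (b) and (c).

Suppose the $j$th generated update is sent exactly $B_j\ge1$ times, with $B_j$ known when it is generated. Let $E_j$ be the event that no later update is delivered within time $t$ of its generation. First attempts succeed independently with probability $1-p$. So, with probability tending to one, the first $N$ delivered updates are among the first $2N/(1-p)$ generated ones.

The event $E_j$ does not depend on the erasures of update $j$. If $E_j$ occurs and all $B_j$ attempts are erased, then $R\ge t-D$, where $R$ is measured from the generation of update $j$. Therefore

$$v(t)\le\frac2{1-p}\sup_j\Pr(E_j),\qquad \Pr(E_j\mid\text{past})\le e^{aB_j}\Pr(R\ge t-D\mid\text{past}).\tag{15}$$

**Lemma 2.** *Fix a policy without feedback, a starting step and integers $0\le r<n$. Let $N(r)$ count the Tx steps among steps $0,\dots,n-1$ that precede every S/C step of index at least $r$. Let $\mathcal T$ be an event determined by the actions and durations of these $n$ steps, on which $\tau_n\le t$ and step $r$ is a Tx step. Then the probability that $\mathcal T$ occurs and the update sent in step $r$ is delivered with a peak above $t$ is at least*

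$$p(1-p)e^{-\theta t}\,\mathbb E_Q\big[\kappa^{K_n}e^{aN(r)-\theta\tau_r};\mathcal T\big].\tag{16}$$

*If the starting step is $\sigma_i$ and $r=0$, this bound holds for the event $\Delta_i^p>t$, whether or not step $0$ is a Tx step.*

**Proof:** Condition on the actions and durations of the first $n$ steps. It suffices that three things happen. First, step $r$ succeeds, which has probability $1-p$. Second, the $n-K_n-N(r)$ transmissions of newer updates are erased, each with probability $e^{-a}$. Third, no successful transmission starts in $[\tau_n,\tau_r+t)$, which by (6) has conditional probability at least $pe^{-\theta(\tau_r+t-\tau_n)}$.

Multiplying these probabilities by the density (4) gives (16). For the last statement, update $i$ is already delivered, so the first requirement can be dropped. ∎

Starting from $\sigma_i$, call $r$ a *head* if $r=0$ or step $r$ is the first transmission of an update. Let $V_{i,0}=\{\Delta_i^p>t\}$. For $r\ge1$, let $V_{i,r}$ be the event that $r$ is a head whose update is delivered with a peak above $t$. For fixed $r$, different values of $i$ refer to different updates, and the update in $V_{i,r}$ has delivery index at most $i+r$. Hence

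$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\Pr(V_{i,r})\le v(t)\qquad\text{for every }r.\tag{17}$$

### A. Retransmission with a Clock

Let $T_j$ be the total duration of the $B_j$ Tx steps of the $j$th generated update. The **self-timed scheme** uses

$$B_1=b,\qquad B_{j+1}=\max\{b,\lfloor\theta T_j/a\rfloor\},\tag{18}$$

where $b$ is a large integer that does not depend on $t$. Under the true law, large windows tend to shrink. Under $Q$ they grow by a factor of about $\rho$. The quantity $\theta T_j-aB_j$ is the log-likelihood ratio of the observed durations, so (18) is a block version of Page's CUSUM recursion [13].

**Theorem 2.** *With a clock and no feedback, under the assumptions of Section II,*

$$v_b^*(t)=\Theta(t^\beta e^{-\theta t}),$$

*and the self-timed scheme attains this order for a sufficiently large constant $b$.*

**Proof:** *Achievability.* Let $h(B)=B^{-\beta}+B^{-\beta-1/2}$. Consider a window $B\ge b$ with duration $T$ and successor $B'$, and put $w=(\theta T/a-1)/(\rho B)$. Then $B'\ge\rho Bw$. For large $b$,

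$$w\ge\frac D{2m},\qquad \mathbb E_Q[w]=1-\frac1{\rho B},\qquad \mathbb E_Q[(w-1)^2]=O(1/B).$$

Taylor's theorem gives $\mathbb E_Q[w^{-s}]=1+O(1/B)$ for $s=\beta$ and $s=\beta+\frac12$. Since $\kappa=\rho^\beta$ and $\rho>1$, for large $b$ we get

$$\kappa\,\mathbb E_Q[h(B')]\le\big(B^{-\beta}+\rho^{-1/2}B^{-\beta-1/2}\big)\big(1+O(1/B)\big)\le h(B).\tag{19}$$

Put $g(B)=e^{aB}h(B)$, and enlarge $b$ so that $g$ increases on $[b,\infty)$. By (18), $g(B')\le g(b)+e^{\theta T}h(B')$. The law of $T$ has density $e^{aB-\theta T}$ with respect to $Q$, so (19) gives

$$\mathbb E[g(B')\mid B]\le g(b)+g(B)/\kappa.$$

Thus $\sup_j\mathbb E[g(B_j)]<\infty$. By (15), it remains to show that

$$\Pr(E_j\mid\text{past})\le O(t^\beta e^{-\theta t})\,g(B_j).\tag{20}$$

Let $\Lambda=\theta t/a$, with $t$ large enough that $\Lambda\ge b$. If $B_j>\Lambda$, then $g(B_j)\ge e^{\theta t}\Lambda^{-\beta}$ and (20) is trivial.

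Otherwise, start from the generation of update $j$ and renumber the windows so that its window is $B_1$. Let $J$ be the first index with $B_J>\Lambda$. It is finite $Q$-almost surely, since each window is followed by one above $\Lambda$ with probability bounded away from zero. We have $T_{J-1}>t$, so $K(t)\le J-1$. By (19) and optional stopping,

$$\mathbb E_Q[\kappa^{J-1}h(B_J)]\le h(B_1).$$

Given $J$ and the earlier windows, $T_{J-1}$ is conditioned to be at least $a(\lfloor\Lambda\rfloor+1)/\theta$. By memorylessness, its mean excess over this level is at most $mB_{J-1}\le m\Lambda$. The conditional mean of $B_J$ is therefore at most $(1+\rho)\Lambda+1$. As $h$ is convex and decreasing, Jensen's inequality gives

$$\mathbb E_Q[\kappa^{K(t)}]\le\frac{h(B_1)}{h((1+\rho)\Lambda+1)}=O(t^\beta)\,h(B_1).$$

Together with (5) and (15), this proves (20).

*Converse.* Fix any policy and start from $\sigma_i$. We use the Hájek–Rényi–Chow inequality [14]. It states that a martingale started at zero, with increments $\xi_r$, reaches a positive nondecreasing boundary $d_r$ with probability at most $\sum_r\mathbb E[\xi_r^2]/d_r^2$. Since $\sum_r r^{-4/3}<\infty$, there is a constant $c_0$ such that the event

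$$\mathcal T=\{\tau_r\le m(r-K_r)+\mu K_r+c_0r^{2/3}\text{ for all }r\le n\}$$

has $Q(\mathcal T)\ge1/2$ for every $n$. Take $n=\lfloor t/(\mu+c_0)\rfloor$, so that $\tau_n\le t$ on $\mathcal T$. Write $K=K_n$ and define

$$W=\kappa^K\Big(e^{aN(0)}+\sum_{\text{heads }1\le r<n}r^{-2}e^{aN(r)-\theta\tau_r}\Big).$$

Applying Lemma 2 to the events $\mathcal T\cap\{r\text{ is a head}\}$ gives

$$\Pr\nolimits_i(V_{i,0})+\sum_{r=1}^{n-1}r^{-2}\Pr\nolimits_i(V_{i,r})\ge p(1-p)e^{-\theta t}\,\mathbb E_Q[W;\mathcal T].$$

By (17), it suffices to show that $W=\Omega(t^\beta)$ everywhere on $\mathcal T$.

Write $W=\kappa^Ke^u$. For $0\le j<K$, let $N_j$ count the Tx steps before the $(j+1)$th S/C step, and put $N_K=n-K$. Then $u\ge aN_0\ge0$. If $N_j>N_{j-1}$, then $r=N_{j-1}+j$ is a head with $K_r=j$ and $N(r)=N_j$. Its term in $W$ shows that, on $\mathcal T$,

$$aN_j\le u+2\ln r+\theta\big(mN_{j-1}+\mu j+c_0r^{2/3}\big).$$

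Hence, for a constant $c$,

$$N_j\le\rho N_{j-1}+c\big(u+j+N_{j-1}^{2/3}\big).$$

This also holds trivially when $N_j=N_{j-1}$. Put $z_j=N_j\rho^{-j}/(1+u)$. Then $z_0\le1/a$ and

$$1+z_j\le(1+z_{j-1})(1+2cj\rho^{-j/3}).$$

The infinite product of the last factors converges, so $z_j=O(1)$. Thus $n=N_K+K\le c'(1+u)\rho^K$ for a constant $c'$. Finally,

$$W=(\rho^K)^\beta e^u\ge(n/c')^\beta\,\frac{e^u}{(1+u)^\beta}=\Omega(t^\beta).\qquad∎$$

### B. Retransmission without a Clock

**Theorem 3.** *With neither feedback nor a clock, under the assumptions of Section II, there are constants $c,c'>0$ such that for all large $t$,*

$$c\,t^{-2}e^{\psi\sqrt t-\theta t}\le v_c^*(t)\le c'e^{\psi\sqrt t-\theta t}.$$

*The upper bound is attained by sending every update $B=\lceil\sqrt{t\ln\kappa/(am)}\,\rceil$ times.*

**Proof:** *Achievability.* Start from an S/C step. Choose $s$ with $\mathbb E_Q[e^{-s(D+I)}]=\kappa^{-1/B}$. Then $s=\frac{\ln\kappa}{mB}+O(B^{-2})$, and $s<\theta$ for large $t$.

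The sequence $e^{-s\tau_n}\kappa^{(n-K_n)/B}$ is a $Q$-supermartingale, and $n-K_n\ge(K_n-1)B$. If $\nu$ is the first step starting at or after $y$, then (3) and optional stopping give

$$\Pr(R\ge y)\le e^{-(\theta-s)y}\,\mathbb E_Q[\kappa^{K_\nu}e^{-s\tau_\nu}]\le\kappa e^{-(\theta-s)y}.$$

By (15), $v(t)=O(e^{aB+st-\theta t})$. For our choice of $B$, we have $aB+st=\psi\sqrt t+O(1)$.

*Converse.* Put $n=\lfloor t/m-c_1\sqrt t\rfloor$, with $c_1$ fixed below, and let

$$\Psi=2\sqrt{an\ln\kappa}=\psi\sqrt t-O(1).$$

Start from $\sigma_i$ and also condition on the whole action sequence. For a head $r$, consider steps $r,\dots,r+n-1$. Let $k_r$ be the number of S/C steps among them, and $\ell_r\ge0$ the length of their initial block of Tx steps. Call $r$ *good* if

$$a\ell_r+k_r\ln\kappa\ge\Psi-a-\ln\kappa.$$

The longest Tx block among these $n$ steps has length $\ell'\ge n/(k_r+1)-1$. The AM–GM inequality gives $a\ell'+k_r\ln\kappa\ge\Psi-a-\ln\kappa$. If $r$ is not good, then $\ell'>\ell_r$, so this block begins at a head $r'\in(r,r+n)$ with $\ell_{r'}>\ell_r$. The lengths are integers bounded by $n$. Iterating from $r=0$ therefore reaches a good head $r\le n^2$.

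Now take this good head as the starting step. Keep the next $n$ steps, but cut them just after their $\lceil\Psi/\ln\kappa\rceil$th S/C step if there is one. Under $Q$, their total duration has mean at most $mn+O(\sqrt t)$ and variance $O(t)$, with constants independent of $c_1$. For large $c_1$, Chebyshev's inequality shows that this duration is at most $t$ with probability at least $1/2$.

Lemma 2, applied to the retained steps at their first index, bounds the conditional probability of $V_{i,r}$ below by

$$\tfrac12p(1-p)\,e^{\Psi-a-\ln\kappa-\theta t}.$$

Hence $\sum_{r=0}^{n^2}\Pr(V_{i,r})$ is at least this quantity for every $i$. By (17), so is $(n^2+1)v(t)$. ∎

## V. Numerical Results

The table evaluates the constants for $\lambda=D=1$ and deterministic $C=1$, in which case $\kappa=1/p$.

| $p$ | $\theta$ | $\kappa$ | $\rho$ | $\beta$ | $\psi$ |
|---|---|---|---|---|---|
| 0.05 | 0.880 | 20 | 2.73 | 2.98 | 1.96 |
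| 0.2 | 0.626 | 5 | 1.43 | 4.51 | 1.68 |
| 0.5 | 0.315 | 2 | 1.12 | 6.24 | 0.88 |
| 0.8 | 0.108 | 1.25 | 1.03 | 7.39 | 0.31 |

For small $p$, long gaps between deliveries are due mostly to slow recharges, which a clock reveals, and $\beta$ is small. As $p$ grows, the recharges during such a gap look more ordinary and $\beta$ increases.

The bound (9) is explicit at every deadline. For $p=0.5$, equation (8) gives $\mathbb E[e^{\theta L_1}]\approx7.00$. The tower scheme then satisfies $v(t)\le307\,e^{-\theta t}$ for all $t\le2^{32}$. We have not optimized the multiplicative constants, and the theorems do not rank the schemes at moderate deadlines.

## VI. Conclusions

We studied the smallest peak AoI violation probability of an intermittently powered node with light-tailed S/C times. Neither feedback nor a clock changes its exponential rate. A clock reduces the prefactor from a stretched exponential to a power of the deadline, and feedback reduces it to $\kappa^{\log^*t}$. The last two orders are exact, while the first is determined up to a factor of order $t^2$. Closing that gap, identifying the leading constants, and treating heavier-tailed S/C times remain open.
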